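**Research Article**

Claude

*Autonomous unpublished manuscript*

# Approximate Proximal Point Algorithms with Dependent Sub-Gaussian Errors in Hilbert Spaces

Let $T$ be a maximal monotone operator with a zero on a separable real Hilbert space $H$. Let $\{e_n\}$ be random errors whose joint Laplace transform is at most that of a Gaussian sequence $\{g_n\}$. No independence, martingale, or mixing property is assumed. Suppose that $g_n=a_n+b_n-b_{n-1}$, where $\sum\mathbb E\|b_n\|^2<\infty$ and the finite sums $\sum L_na_n$ are bounded in $L^2$, uniformly over linear contractions $L_n$. Then, under the usual parameter conditions, Rockafellar's algorithm with errors $e_n$ almost surely converges weakly to a zero of $T$, and its anchored version converges strongly. The condition on $\{g_n\}$ is also necessary if $H$ is infinite dimensional and the operator may change with $n$. For Rockafellar's algorithm with a fixed operator, necessity is proved for centered errors with covariances $\rho_{mn}\Sigma$, $\rho_{mn}\ge0$. The main tool is a Jensen inequality, valid up to absolute constants, for a majorant of the effect of errors on any nonexpansive iteration. As an application, the implicit Euler scheme converges for every maximal monotone operator under additive trace-class fractional noise of Hurst index greater than $1/2$.

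## 1. Introduction and preliminaries

Throughout, $H$ is a separable real Hilbert space. A mapping $F:H\to H$ is *firmly nonexpansive* if $2F-I$ is nonexpansive. These mappings are exactly the resolvents $J_t=(I+tT)^{-1}$, $t>0$, of maximal monotone operators $T$. All operators and parameters below are nonrandom. We write $\|X\|_2=(\mathbb E\|X\|^2)^{1/2}$, and $C$ denotes absolute constants.

When $T^{-1}0\neq\emptyset$, the inexact proximal point algorithm seeks a zero of $T$ by the recursion

$$x_n=J_{\beta_n}(x_{n-1}+e_n),\quad n\ge1. \tag{1.1}$$

Rockafellar [1] proved weak convergence for $\sum\|e_n\|<\infty$ and $\inf\beta_n>0$. Brézis and Lions [2] relaxed the latter condition to $\sum\beta_n^2=\infty$. Strong convergence may fail [3], but Kamimura and Takahashi [4] and Xu [5] restored it by anchoring:

$$x_n=\alpha_nu+(1-\alpha_n)J_{\beta_n}(x_{n-1}+e_n),\quad n\ge1. \tag{1.2}$$

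Cho, Kang, and Zhou [6] asked whether summability of the errors can be weakened. They showed that $\sum\|e_n\|^2<\infty$ suffices if the error is subtracted again after the resolvent step, a correction related to that of [7]. Apart from a projection, this amounts to errors of the form $b_n-b_{n-1}$ with $\sum\|b_n\|^2<\infty$. Nonsummable errors can also be absorbed by a regularization adapted to their size [8, 9].

Square summability also suffices, with no correction, for martingale differences [10, 11]. Other kinds of dependence have been treated through special structure, such as Markov noise for nonexpansive iterations [12] and linearly correlated Gaussian noise for smooth gradient descent [13]. The pathwise method of [14] allows general errors, but relies on compactness and asymptotic stability. Two questions remain.

*Question 1.* Can square-summable errors be tolerated with neither a correction nor a martingale or mixing structure?

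*Question 2.* Is there an exact condition which contains summable errors, corrected square-summable errors, and independent Gaussian errors as special cases?

To state our answers, we write $e\prec g$ for two random sequences in $H$ if

$$\mathbb E\exp\sum_n\langle e_n,w_n\rangle\le\mathbb E\exp\sum_n\langle g_n,w_n\rangle \tag{1.3}$$

for all finitely supported nonrandom $\{w_n\}\subset H$. The sequence $g$ will be jointly Gaussian, with arbitrary means and covariances, so nonrandom sequences are included. Expanding (1.3) at zero shows that each linear form in $e$ has the same mean as the corresponding form in $g$, and no larger variance.

For a sequence $a$ of square-integrable random vectors, put

$$\gamma(a)=\sup\Big\|\sum_{n=1}^NL_na_n\Big\|_2, \tag{1.4}$$

where the supremum is over $N$ and all linear contractions $L_n:H\to\ell^2$. Our condition is

$$g_n=a_n+b_n-b_{n-1},\qquad b_0=0,\qquad\gamma(a)<\infty,\qquad\sum_n\|b_n\|_2^2<\infty. \tag{E}$$

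We prove that (E) preserves the convergence of (1.1) and (1.2) for every $e\prec g$. We also prove that (E) is necessary when $H$ is infinite dimensional and the operator may vary with $n$. This answers Question 1 for jointly sub-Gaussian errors, and Question 2 for varying operators.

The difficulty is that the iterates depend on the errors in a nonconvex way, while the comparison theorems of probability concern convex functions. We remove it with a majorant which is convex up to absolute constants. Two classical ideas enter: monotonicity of an input-output map, known in control theory as incremental positivity [15], and the two-sided inequalities of odd mappings, used by Baillon [16]. To our knowledge, the resulting inequality and its consequences are new.

We need five lemmas. The first is a two-point form of the estimate underlying [6].

**Lemma 1.1** (cf. [6, Lemma 1.3]). *If $F$ is firmly nonexpansive, then $G(x,b)=F(x+b)-b$ satisfies*

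$$\|G(x,b)-G(x',b')\|^2\le\|x-x'\|^2+\|b-b'\|^2. \tag{1.5}$$

*Proof.* Write $G(x,b)=\frac12(x-b)+\frac12(2F-I)(x+b)$, and use the convexity of $\|\cdot\|^2$ and the parallelogram law. $\square$

Given nonexpansive mappings $S_n$, a sequence $z$ is an *almost-orbit* of $\{S_n\}$ if

$$\delta_m(z)=\sup_{n>m}\|z_n-S_n\cdots S_{m+1}z_m\|\longrightarrow0\quad(m\to\infty).$$

**Lemma 1.2** (cf. [17]). *(i) Suppose that for each $\varepsilon>0$ there is an almost-orbit $y$ with $\|z_n-y_n\|\le\varepsilon$ for all large $n$. Then $z$ is an almost-orbit.*

*(ii) Suppose that, for all $m$ and $x$, the sequence $\{S_n\cdots S_{m+1}x\}_n$ converges weakly (strongly) to a point of a closed set $Z$. Then so does every almost-orbit.*

*Proof.* For (i), note that $\delta_m(z)\le\delta_m(y)+2\varepsilon$ for large $m$. For (ii), let $p_m$ be the limit of the exact orbit issued from $z_m$. Since $\|p_m-p_k\|\le\delta_m(z)+\delta_k(z)$, we have $p_m\to p\in Z$. For a unit vector $w$,

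$$\limsup_n|\langle z_n-p,w\rangle|\le\delta_m(z)+\|p_m-p\|.$$

In the strong case the same bound holds for $\|z_n-p\|$. Let $m\to\infty$. $\square$

We denote by $a^m$ the sequence $a$ with its first $m$ terms replaced by zero.

**Lemma 1.3.** *The functional $\gamma$ is subadditive and has the following properties.*

*(i) For nonrandom $a$, $\gamma(a)=\sum\|a_n\|$. For independent centered $a_n$, $\gamma(a)^2=\sum\|a_n\|_2^2$.*

*(ii) Both $\gamma(\mathbb Ea)$ and $\gamma(a-\mathbb Ea)$ are at most $\gamma(a)$.*

*(iii) If $\gamma(a)<\infty$, then $\gamma(a^m)\to0$.*

*(iv) If $\mathbb E\langle a_m,x\rangle\langle a_n,y\rangle=\rho_{mn}\langle\Sigma x,y\rangle$ with $\Sigma$ positive and of trace class, then $\gamma(a)^2\le\operatorname{tr}\Sigma\sum_{m,n}|\rho_{mn}|$.*

*Proof.* Subadditivity, (i), and (ii) follow directly from (1.4). Averaging over a common sign of the $L_n$ with $n>m$ gives $\gamma(a-a^m)^2+\gamma(a^m)^2\le\gamma(a)^2$. Since $\gamma(a-a^m)\uparrow\gamma(a)$, we obtain (iii). Part (iv) follows from $\mathbb E\langle L_ma_m,L_na_n\rangle=\rho_{mn}\operatorname{tr}(L_m\Sigma L_n^*)$. $\square$

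**Lemma 1.4.** *Let $g=(g_1,\dots,g_N)$ be a centered Gaussian sequence in a finite-dimensional space. There are independent centered Gaussian vectors $\xi_1,\dots,\xi_N$ such that $g\prec\xi$ and $\sum\|\xi_n\|_2^2\le\gamma(g)^2$.*

*Proof.* Let $R$ be the block covariance matrix of $g$. Semidefinite programming duality, with both problems strictly feasible, gives

$$\min\{\operatorname{tr}D:D\succeq R,\ D\text{ block diagonal}\}=\max\{\operatorname{tr}(RX):X\succeq0,\ X_{nn}=I\}.$$

For a feasible $X$, the block columns $L_n$ of $X^{1/2}$ are isometries, and $\operatorname{tr}(RX)=\|\sum L_ng_n\|_2^2\le\gamma(g)^2$. Take a minimizing $D$ as the covariance of $\xi$. $\square$

**Lemma 1.5** (Talagrand [18]). *Let $X\prec\xi$ be random vectors in a Euclidean space, with $\xi$ centered Gaussian. If $K$ is a symmetric convex neighborhood of zero and $\mathbb P(\xi\in K)\ge3/4$, then $\mathbb P(X\notin sK)\le Ce^{-s^2/C}$ for all $s>0$.*

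Indeed, the gauge $p$ of $K$ satisfies $\mathbb Ep(\xi)\le C$ by Gaussian concentration [19, Section 3.1]. Talagrand's comparison theorem [20, Theorems 8.5.5 and 8.6.1], applied to the polar of $K$, gives $\mathbb P\big(p(X)>C(1+t)\mathbb Ep(\xi)\big)\le2e^{-t^2}$. We also use the fact that a family of Gaussian vectors which is bounded in probability is bounded in $L^2$ [19, Section 3.1].

## 2. The main results

Fix nonexpansive mappings $S_n:H\to H$ and a point $y_0\in H$. For $a\in H^{\mathbb N}$, let

$$y_0(a)=y_0,\qquad y_n(a)=S_n\big(y_{n-1}(a)+a_n\big). \tag{2.1}$$

Put $(Ma)_k=2y_{k-1}(a)+a_k$ and $[a,a']_n=\sum_{k\le n}\langle a_k,a'_k\rangle$. Define

$$Q_n(a,a')=[Ma-Ma',a-a']_n,\qquad q_n(a)=Q_n(a,0)+Q_n(-a,0),\qquad q=\sup_nq_n.$$

Each $q_n$ is an even continuous function of $a_1,\dots,a_n$. Our first theorem makes no assumption on the errors.

**Theorem 2.1.** *For all $n\ge1$, $a,d\in H^{\mathbb N}$, and $\varepsilon\in(0,1]$,*

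$$\|y_n(a)-y_n(0)\|^2\le Q_n(a,0)\le q_n(a)\le2\Big(\sum_{k\le n}\|a_k\|\Big)^2, \tag{2.2}$$

$$\|y_n(a+\varepsilon d)-y_n(a)\|^2\le2\varepsilon\big(q_n(a)+q_n(a+d)\big). \tag{2.3}$$

*Moreover, every random sequence $v$ with square-integrable terms satisfies*

$$q_n(\mathbb Ev)\le\tfrac32\,\mathbb Eq_n(2v). \tag{2.4}$$

*Proof*

*Claim 1.* We have $Q_n(a,a')\ge\|y_n(a)-y_n(a')\|^2$, and (2.2) holds.

Put $u_k=y_k(a)-y_k(a')$. Nonexpansiveness gives

$$\|u_k\|^2-\|u_{k-1}\|^2\le\langle2u_{k-1}+a_k-a'_k,\,a_k-a'_k\rangle.$$

Summing proves the first assertion and the first two inequalities of (2.2). Let $s_k=\sum_{j\le k}\|a_j\|$. Since $\|y_k(\pm a)-y_k(0)\|\le s_k$, we also have $Q_n(\pm a,0)\le\sum_{k\le n}(2s_{k-1}+\|a_k\|)\|a_k\|=s_n^2$.

*Claim 2.* Let $Aa=Ma-M(-a)$ and $c(a,a')=[Aa,a']_n+[Aa',a]_n$. Then

$$|c(a,a')|\le q_n(a)+q_n(a'). \tag{2.5}$$

By definition, $q_n(a)=[Aa,a]_n$. Hence

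$$q_n(a)+q_n(a')-c(a,a')=[Aa-Aa',a-a']_n=Q_n(a,a')+Q_n(-a,-a')\ge0. \tag{2.6}$$

Since $A$ is odd, replacing $a'$ by $-a'$ changes the sign of $c$ and preserves $q_n(a')$. This proves (2.5).

*Claim 3.* Inequality (2.3) holds.

By Claim 1, the function $t\mapsto[M(a+td),d]_n$ is nondecreasing. Therefore $Q_n(a+\varepsilon d,a)\le\varepsilon Q_n(a+d,a)$. By (2.5) and (2.6), $Q_n(a+d,a)\le2q_n(a+d)+2q_n(a)$. Now apply Claim 1.

*Claim 4.* Inequality (2.4) holds.

Put $a=\mathbb Ev$ and $w=2v$, and let $w'$ be an independent copy of $w$. The coordinates of $A$ are Lipschitz, so the following expectations exist. By (2.5),

$$4[\mathbb EAw,a]_n=\mathbb Ec(w,w')\ge-2\,\mathbb Eq_n(w).$$

Using (2.5) once more,

$$q_n(a)+\mathbb Eq_n(w)\ge\mathbb Ec(a,w)=2q_n(a)+[\mathbb EAw,a]_n\ge2q_n(a)-\tfrac12\mathbb Eq_n(w).$$

Rearranging gives (2.4). $\square$

Taking $v$ equal to $2a$ or $2d$ with equal probabilities, we obtain

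$$q(a+d)\le\tfrac34\big(q(4a)+q(4d)\big). \tag{2.7}$$

We consider two hypotheses on a random sequence $a$. Each comes with a *size* $\sigma$.

- **(A)** $a_n=\mathbb E[\xi_n\mid\mathcal F]$ for all $n$, where $\xi$ is a martingale difference sequence with $\sigma^2=\sum\|\xi_n\|_2^2<\infty$ and $\mathcal F$ is an arbitrary $\sigma$-field.
- **(B)** $a\prec g$ for a Gaussian sequence $g$ with $\sigma=\gamma(g)<\infty$.

In (A), the field $\mathcal F$ need not be related to the filtration of $\xi$.

**Theorem 2.2.** *Under (A) or (B),*

$$\mathbb E\sup_n\|y_n(a)-y_n(0)\|^2\le\mathbb Eq(a)\le C\sigma^2. \tag{2.8}$$

*Under (B), one also has*

$$\mathbb P\big(q(a)>t^2\sigma^2\big)\le Ce^{-t^2/C},\quad\forall t>0. \tag{2.9}$$

*Proof.* The first inequality in (2.8) follows from (2.2). We may assume $\sigma>0$.

*Claim 1.* There is an absolute constant $C_0$ such that $\mathbb Eq(\xi)\le C_0V$ for every martingale difference sequence $\xi$ with $V=\sum\|\xi_n\|_2^2<\infty$.

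We have $Q_n(\xi,0)=2m_n+\sum_{k\le n}\|\xi_k\|^2$, where

$$m_n=\sum_{k\le n}\langle y_{k-1}(\xi)-y_{k-1}(0),\xi_k\rangle$$

is a martingale. Let $Q^*=\max_{n\le N}Q_n(\xi,0)$, which is integrable. By (2.2), the quadratic variation of $m$ up to time $N$ is at most $Q^*\sum\|\xi_k\|^2$. Davis's inequality [21] and the Cauchy–Schwarz inequality yield

$$\mathbb EQ^*\le C(V\,\mathbb EQ^*)^{1/2}+V.$$

Thus $\mathbb EQ^*\le CV$. Apply this also to $-\xi$, and let $N\to\infty$.

*Claim 2.* Hypothesis (A) implies (2.8).

Apply (2.4) to a regular conditional distribution of $\xi$ given $\mathcal F$. This gives $q(a)\le\frac32\mathbb E[q(2\xi)\mid\mathcal F]$, and Claim 1 applies.

*Claim 3.* Hypothesis (B) implies (2.9), and hence (2.8).

By Lemma 1.3 and (2.2), $q(4\mathbb Ea)\le32\sigma^2$. In view of (2.7) and Lemma 1.3(ii), we may assume that $a$ and $g$ are centered.

It suffices to prove (2.9) for $q^N=\max_{n\le N}q_n$. By continuity of $q^N$ and Fatou's lemma, we may also replace $a_n,g_n$ by $Pa_n,Pg_n$, where $P$ is an orthogonal projection of finite rank. Lemma 1.4 then gives independent centered Gaussian vectors $\xi_n\in PH$ with $a\prec\xi$ and $\sum\|\xi_n\|_2^2\le\sigma^2$.

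Fix $s>0$ and put

$$K=\operatorname{conv}\{v\in(PH)^N:q^N(sv)\le4C_0s^2\sigma^2\}.$$

This is a symmetric convex neighborhood of zero. By Claim 1 and Markov's inequality, $\mathbb P(\xi\in K)\ge3/4$. By (2.4), applied to finitely supported distributions, $q^N\le6C_0s^2\sigma^2$ on $(s/2)K$. Lemma 1.5 now gives

$$\mathbb P\big(q^N(a)>6C_0s^2\sigma^2\big)\le\mathbb P\big(a\notin(s/2)K\big)\le Ce^{-s^2/C}.\qquad\square$$

**Theorem 2.3.** *Let $G_n:H\times H\to H$ satisfy (1.5), put $S_n=G_n(\cdot,0)$, and let $a$ satisfy (A) or (B). Then the following holds with probability one. For every $z_0\in H$ and all sequences $b,c$ with $\sum\|b_n\|^2<\infty$ and $\sum\|c_n\|<\infty$, the sequence*

$$z_n=G_n(z_{n-1}+a_n+c_n,\,b_n) \tag{2.10}$$

*is an almost-orbit of $\{S_n\}$.*

*Proof*

*Claim 1.* For fixed $y_0$, the sequence $y(a)$ is almost surely an almost-orbit.

Both hypotheses are preserved when the terms of $a$ are multiplied by a bounded nonrandom scalar sequence. The sizes of the tails $a^m$ tend to zero, by Lemma 1.3(iii) in case (B). Choose positive upper bounds $\varepsilon_m\to0$ for these sizes. Then $a-a^m/\varepsilon_m$ has size at most $\sigma+1$. For large $m$, (2.3) and (2.8) give

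$$\mathbb E\sup_n\|y_n(a-a^m)-y_n(a)\|^2\le C\varepsilon_m(\sigma+1)^2.$$

Along a subsequence, the supremum therefore tends to zero almost surely. Each $y(a-a^m)$ is an exact orbit after time $m$, so Lemma 1.2(i) applies.

*Claim 2.* The conclusion holds for (2.10).

Fix a countable dense set $D\subset H$. By Claim 1, outside one null set, every sequence defined by $y_m\in D$ and $y_n=S_n(y_{n-1}+a_n)$ for $n>m$ is an almost-orbit. For such a sequence, (1.5) gives

$$\|z_n-y_n\|^2\le\big(\|z_{n-1}-y_{n-1}\|+\|c_n\|\big)^2+\|b_n\|^2.$$

By induction,

$$\sup_{n\ge m}\|z_n-y_n\|\le\|z_m-y_m\|+\sum_{k>m}\|c_k\|+\Big(\sum_{k>m}\|b_k\|^2\Big)^{1/2}.$$

The right side can be made arbitrarily small by choosing $m$ and then $y_m$. Apply Lemma 1.2(i) again. $\square$

**Corollary 2.4.** *Let $e_n=a_n+c_n+b_n-b_{n-1}$, where $a$ satisfies (A) or (B), and where $\sum\|c_n\|<\infty$ and $\sum\|b_n\|^2<\infty$ almost surely. Let $T$ be maximal monotone with $T^{-1}0\ne\emptyset$. Each of the following holds almost surely.*

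*(i) For given firmly nonexpansive mappings $F_n$, the sequence $x_n=F_n(x_{n-1}+e_n)$ is an almost-orbit of $\{F_n\}$.*

*(ii) If $\sum\beta_n^2=\infty$, then (1.1) converges weakly to a zero of $T$.*

*(iii) If $\alpha_n\in[0,1]$, $\alpha_n\to0$, $\sum\alpha_n=\infty$, and $\beta_n\to\infty$, then (1.2) converges strongly to the zero of $T$ nearest to $u$.*

*Proof.* The sequence $z_n=x_n-b_n$ satisfies (2.10) with $G_n(x,b)=F_n(x+b)-b$. Since $b_n\to0$, part (i) follows from Lemma 1.1, Theorem 2.3, and Lemma 1.2(i).

The mappings $J_{\beta_n}$ and $\alpha_nu+(1-\alpha_n)J_{\beta_n}$ are firmly nonexpansive. Their exact orbits, from any point and any starting time, converge as stated, by [2] and [6, Theorem 2.1], respectively. Lemma 1.2(ii) gives (ii) and (iii). $\square$

*Remark 2.5.* The errors may be completely predictable. Let $\theta$ be uniform on $[0,2\pi]$ and $\phi_n=\cos(2^n\theta)$, so that $\phi_{n+1}=2\phi_n^2-1$. Products of distinct $\phi_n$ have mean zero, and hence

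$$\mathbb E\exp\sum t_n\phi_n\le\mathbb E\prod(\cosh t_n+\phi_n\sinh t_n)=\prod\cosh t_n\le\exp\Big(\tfrac12\sum t_n^2\Big).$$

Thus $e_n=\phi_nw_n$ satisfies (B) whenever $\sum\|w_n\|^2<\infty$. The same is true for any real sequence $\phi$ satisfying this exponential bound.

We now show that (E) is exact.

**Theorem 2.6.** *Let $H$ be infinite dimensional and let $g$ be a Gaussian sequence in $H$. The following are equivalent.*

*(i) Condition (E) holds.*

*(ii) For every $e\prec g$, every $x_0$, and all firmly nonexpansive $F_n$, the sequence $x_n=F_n(x_{n-1}+e_n)$ is almost surely an almost-orbit of $\{F_n\}$.*

*(iii) For all orthogonal projections $F_n$, the sequence $x_0=0$, $x_n=F_n(x_{n-1}+g_n)$ is bounded in probability.*

*In any dimension, (E) implies that every $e\prec g$ satisfies the hypothesis of Corollary 2.4.*

*Proof*

*Claim 1.* The last assertion holds, and (i) $\Rightarrow$ (ii) $\Rightarrow$ (iii).

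Let $\mathcal G\subset L^2$ be the closed span of the constants and the variables $\langle g_n,w\rangle$. A linear contraction between scalar $L^2$ spaces acts coordinatewise on random vectors and commutes with nonrandom operators. It therefore increases neither $\|\cdot\|_2$ nor $\gamma$. After projecting onto $\mathcal G$, we may assume that the coordinates of $a_n,b_n$ in (E) lie in $\mathcal G$. In particular, $a$ is Gaussian.

For $e\prec g$, the rule

$$\Lambda\Big(\lambda+\sum\langle g_n,w_n\rangle\Big)=\lambda+\sum\langle e_n,w_n\rangle$$

preserves means and does not increase variances. It thus defines a contraction $\Lambda:\mathcal G\to L^2$. By Fatou's lemma, $\mathbb E\exp\Lambda\zeta\le\mathbb E\exp\zeta$ for all $\zeta\in\mathcal G$. Consequently,

$$e_n=\Lambda a_n+\Lambda b_n-\Lambda b_{n-1},\qquad\Lambda a\prec a,\qquad\sum\|\Lambda b_n\|_2^2<\infty.$$

So Corollary 2.4 applies and gives (ii). Almost-orbits of orthogonal projections are bounded, so (ii) implies (iii).

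For the converse, let $I=\{m+1,\dots,N\}$. Define the seminorm

$$\kappa_I(g)=\inf\Big\{\gamma(a)+\Big(\sum_{n\in I}\|b_n\|_2^2\Big)^{1/2}\Big\},$$

where the infimum is over decompositions $g_n=a_n+b_n-b_{n-1}$, $n\in I$, with $b_m=0$.

*Claim 2.* There are orthogonal projections $F_n$, $n\in I$, such that the iteration started from $x_m=0$ satisfies $\|x_N\|_2\ge\kappa_I(g)/3-2$.

We may take $m=0$. Approximate $g_n$ by vectors $g'_n$ with $\sum_{n\in I}\|g_n-g_n'\|_2\le1$, whose values lie in a finite-dimensional space $H_0\subset H$ and whose coordinates lie in the span of $r$ orthonormal random variables. This changes $\kappa_I$ and $\|x_N\|_2$ by at most $1$. It is therefore enough to obtain $\|x_N\|_2\ge\kappa_I(g')/3$ for the errors $g'$. We identify random vectors having such coordinates with operators on $\mathbb R^r$. The $L^2$ inner product becomes the Hilbert–Schmidt inner product.

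By the Hahn–Banach theorem, there are $U_n:\mathbb R^r\to H_0$ such that the functional $a\mapsto\sum\langle U_n,a_n\rangle$ is at most $\kappa_I$, with equality at $g'$. Put $U_{N+1}=0$ and $\Delta_n=U_{n+1}-U_n$. Testing on sequences $b_n-b_{n-1}$ gives

$$\sum_{n=1}^N\|\Delta_n\|_{HS}^2\le1. \tag{2.11}$$

Consider the compact convex set

$$\mathcal U=\{(V_n):V_n^*V_n\preceq W\text{ for all }n,\text{ for some }W\succeq0\text{ with }\operatorname{tr}W\le1\}.$$

We have $\gamma(a)=\sup\sum\langle P_{H_0}L_n^*Y,a_n\rangle$, the supremum being over contractions $L_n$ and operators $Y:\mathbb R^r\to\ell^2$ with $\|Y\|_{HS}\le1$. Each sequence $(P_{H_0}L_n^*Y)$ belongs to $\mathcal U$, with $W=Y^*Y$. Since $\sum\langle U_n,a_n\rangle\le\gamma(a)$ for all $a$, separation shows that $(U_n)\in\mathcal U$. Enlarging $W$, we obtain

$$U_n^*U_n\preceq W,\qquad W\succ0,\qquad\operatorname{tr}W\le2.$$

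Identify $\mathbb R^r$ with a subspace of $H_0^\perp$. Define $Y_n=(U_n,B_n):\mathbb R^r\to H_0\oplus\mathbb R^r$ by

$$B_1=(2W)^{1/2},\qquad B_{n+1}=B_n-(B_n^*)^{-1}U_n^*\Delta_n.$$

As long as this recursion is defined, it gives

$$Y_n^*(Y_{n+1}-Y_n)=0. \tag{2.12}$$

Hence $Y_n^*Y_n$ is nondecreasing, and so $Y_n^*Y_n\succeq2W$. It follows that $B_n^*B_n\succeq W\succeq U_n^*U_n$. Thus every $B_n$ is invertible and $\|U_nB_n^{-1}\|\le1$. In particular, $\|B_{n+1}-B_n\|_{HS}\le\|\Delta_n\|_{HS}$. By (2.11) and (2.12),

$$\|Y_{N+1}\|_{HS}^2\le\|Y_1\|_{HS}^2+2\le8.$$

Let $F_n$ be the orthogonal projection onto the range of $Y_n$. By (2.12), $F_nY_{n+1}=Y_n$. The iterates with errors $g'$ therefore satisfy

$$\langle Y_{n+1},x_n\rangle=\langle Y_n,x_{n-1}\rangle+\langle U_n,g'_n\rangle.$$

Summing, we get $\kappa_I(g')=\langle Y_{N+1},x_N\rangle\le3\|x_N\|_2$.

*Claim 3.* Statement (iii) implies (i).

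Suppose that (E) fails. Then $\sup_N\kappa_{\{m+1,\dots,N\}}(g)=\infty$ for every $m$. Otherwise, a diagonal subsequence of bounded decompositions would converge weakly in $L^2$, term by term. Both terms defining $\kappa$ are weakly lower semicontinuous. Adjoining $a_n=g_n$ and $b_n=0$ for $n\le m$ would then give (E).

We can thus choose successive blocks $I_j$, separated by single indices, with $\kappa_{I_j}(g)\to\infty$. Use Claim 2 on each block, and put $F_n=0$ at the separating indices. The Gaussian vectors $x_n$ are unbounded in $L^2$, and therefore unbounded in probability. $\square$

*Remark 2.7.* For nonrandom errors, (E) says that $e_n=a_n+b_n-b_{n-1}$ with $\sum\|a_n\|<\infty$ and $\sum\|b_n\|^2<\infty$. Thus, in the setting of Theorem 2.6, the mechanisms of [1] and [6] together account for all admissible nonrandom errors.

**Corollary 2.8.** *Let $g$ be centered Gaussian with covariances $\rho_{mn}\Sigma$ as in Lemma 1.3(iv), where $\Sigma\ne0$ and $\rho_{mn}\ge0$. Let $\sum\beta_n^2=\infty$. Then (1.1) with $e=g$ converges weakly almost surely, for every maximal monotone $T$ with a zero, if and only if $\sum_{m,n}\rho_{mn}<\infty$. This condition is equivalent to (E).*

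*Proof.* A finite sum gives (E) by Lemma 1.3(iv), and (E) gives convergence by Theorem 2.6 and Corollary 2.4. Conversely, convergence for $T=0$ makes the Gaussian sums $\sum_{n\le N}g_n$ bounded almost surely, hence in $L^2$. Their second moments are $\operatorname{tr}\Sigma\sum_{m,n\le N}\rho_{mn}$. $\square$

We do not claim that (E) is necessary for a fixed operator and general correlations.

The next result shows that the Gaussian tails in Theorem 2.2 cannot be replaced by tails of order $\exp(-t^r)$ with $r<2$.

**Proposition 2.9.** *Let $H$ be infinite dimensional and $1\le r<2$. There is a constant $C_r$ with the following property. For each integer $k\ge2$, there are $N$, centered random signs $\phi_1,\dots,\phi_N$, vectors $w_n$ with $\sum\|w_n\|^2=1$, and nonexpansive mappings $S_n$ fixing zero, such that*

$$\mathbb E\exp\Big|\sum t_n\phi_n\Big|^r\le C_r\quad\text{whenever }\sum t_n^2\le1, \tag{2.13}$$

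*while (2.1) with $y_0=0$ and $a_n=\phi_nw_n$ always gives $\|y_N\|\ge\sqrt k/2$.*

*Proof.* Let $N=k\ell$ with $\ell$ large, and split $\{1,\dots,N\}$ into consecutive blocks $I_1,\dots,I_k$ of length $\ell$. Take orthonormal vectors $u_n$. Put $w_n=N^{-1/2}u_n$ and $v_j(s)=\ell^{-1/2}\sum_{n\in I_j}s_nu_n$ for $s\in\{-1,1\}^N$.

Fix $\tau\in(r/2,1)$ and draw $\nu=\lceil\exp N^\tau\rceil$ independent uniform sign vectors $s^i$. By Hoeffding's inequality,

$$|\langle v_j(s^i),v_j(s^{i'})\rangle|\le1/k\quad\text{for all }j\text{ and all }i\ne i', \tag{2.14}$$

except with probability at most $2k\nu^2\exp(-\ell/(2k^2))$. This tends to zero as $\ell\to\infty$.

On the unit ball, the function $t\mapsto\exp|\langle s^i,t\rangle|^r$ is bounded by $\lambda=\exp N^{r/2}$ and is $2N\lambda$-Lipschitz. Its expectation is at most a constant $C'_r$. Take a $(2N\lambda)^{-1}$-net with at most $(6N\lambda)^N$ points. By Hoeffding's inequality, the average over $i$ is at most $C'_r+2$ on the whole ball, except with probability at most $(6N\lambda)^N\exp(-2\nu/\lambda^2)$. This also tends to zero. Fix a draw with both properties, and let $\phi$ be uniform on $\mathcal C=\{\pm s^i\}$. Then (2.13) holds.

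Put $\theta=1-1/k$, $R_1=k^{-1/2}$, and $R_{j+1}=\theta R_j+k^{-1/2}$. For $j<k$, the assignment

$$0\mapsto0,\qquad R_jv_j(s)\mapsto\theta R_jv_{j+1}(s)\quad(s\in\mathcal C)$$

is nonexpansive by (2.14), since $\theta^2(1+1/k)\le1-1/k$. Extend it to $H$ by Kirszbraun's theorem and use it as $S_n$ at the last index of $I_j$. Let all other $S_n$ be the identity. Then $y_N=R_kv_k(\phi)$, and $R_k=\sqrt k\,(1-\theta^k)\ge\sqrt k/2$. $\square$

*Remark 2.10.* For linear $S_n$, condition (2.13) bounds $\|y_N\|_2$ by a constant depending only on $r$. The growth in Proposition 2.9 is therefore a nonlinear effect.

## 3. Applications

We first consider convex minimization. The rate $N^{-1/2}$, familiar for independent noise, holds under joint sub-Gaussianity alone.

**Theorem 3.1.** *Let $f:H\to(-\infty,\infty]$ be proper, convex, and lower semicontinuous, with a minimizer $p$, and let $\|x_0-p\|\le R$. Let $e$ satisfy (B) with size $\sigma$, and define*

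$$x_n=\arg\min_{z\in H}\Big\{f(z)+\frac1{2\beta_n}\|z-x_{n-1}-e_n\|^2\Big\}.$$

*For $\delta\in(0,1)$, with probability at least $1-\delta$,*

$$\sum_n\beta_n\big(f(x_n)-f(p)\big)\le C\big(R^2+\sigma^2\log(2/\delta)\big). \tag{3.1}$$

*Proof.* Take $T=\partial f$, $S_n=J_{\beta_n}$, $y_0=p$, and $a=e+(x_0-p,0,0,\dots)$. Then $y_n(0)=p$ and $y_n(a)=x_n$ for $n\ge1$. Write $y_{n-1}(a)+a_n=x_n+\beta_nv_n$ with $v_n\in\partial f(x_n)$. Telescoping gives

$$Q_N(a,0)=\|x_N-p\|^2+\sum_{n\le N}\big(2\beta_n\langle v_n,x_n-p\rangle+\beta_n^2\|v_n\|^2\big).$$

Since $\langle v_n,x_n-p\rangle\ge f(x_n)-f(p)$, the left side of (3.1) is at most $q(a)/2$. By (2.2) and (2.7), $q(a)\le24R^2+q(4e)$. Now use (2.9). $\square$

For example, let $\beta_n=\beta$ and $e_n=\beta\zeta_n$ for $n\le N$. Suppose that $\zeta\prec g$, where the $g_n$ are independent centered Gaussian vectors with $\|g_n\|_2\le s$. Choose $\beta=R/(s\sqrt{N\log(2/\delta)})$. Then, with probability at least $1-\delta$,

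$$f\Big(\frac1N\sum_{n=1}^Nx_n\Big)-f(p)\le CRs\sqrt{\frac{\log(2/\delta)}N}.$$

Our second application concerns the inclusion

$$dX+T(X)\,dt\ni dB,\qquad X(0)=x_0\in\overline{D(T)}. \tag{3.2}$$

Here $B$ is a two-sided fractional Brownian motion in $H$ with Hurst index $h\in(0,1)$ and trace-class covariance $\Sigma$. The Brownian case is treated by Itô calculus [22]. For fractional noise, the pathwise results of [23] concern normal cones to finite-dimensional sets with interior points. We need no interior, coercivity, or growth condition.

For a partition $\pi=\{0=t_0<\dots<t_N=1\}$, let $X^\pi$ be the piecewise linear interpolation of

$$x_n=J_{t_n-t_{n-1}}\big(x_{n-1}+B(t_n)-B(t_{n-1})\big). \tag{3.3}$$

If $B$ is replaced by a $C^1$ function, this scheme converges uniformly to the mild solution of (3.2) as the mesh tends to zero [24, Section 4.1]. Let $\psi_\delta$ be a standard even mollifier, and let $X_\delta$ be the mild solution for $B*\psi_\delta$.

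**Theorem 3.2.** *(i) Let $h>1/2$ and let $T$ be any maximal monotone operator on $H$. There is a continuous process $X$ such that $X^\pi\to X$ as the mesh tends to zero and $X_\delta\to X$ as $\delta\to0$, uniformly on $[0,1]$ in probability.*

*(ii) Let $h<1/2$ and let $\Sigma$ have infinite rank. There is a linear maximal monotone $T$ for which $X^\pi(1)$, with $x_0=0$, is unbounded in probability along the uniform partitions.*

*Proof.* (i) Put $k(t)=h(2h-1)|t|^{2h-2}$. The increments of $B$ over intervals $I,I'$ have covariance $\Sigma\int_I\int_{I'}k(s-t)\,ds\,dt$. For $B*\psi_\delta-B$, the kernel is

$$k_\delta=k-2k*\psi_\delta+k*\psi_\delta*\psi_\delta.$$

Since $k$ is locally integrable, $k_\delta\to0$ in $L^1(-1,1)$.

Let $a$ and $d$ be the increments of $B$ and $B*\psi_\delta-B$ on $\pi$. By Lemma 1.3(iv), $\gamma(a)^2\le\operatorname{tr}\Sigma$ and $\gamma(d)\le\varepsilon_\delta$, where $0<\varepsilon_\delta\to0$ independently of $\pi$. Let $X^\pi_\delta$ be the scheme driven by $B*\psi_\delta$. Apply (2.3), and then (2.8) to the Gaussian sequences $a$ and $a+d/\varepsilon_\delta$. For small $\delta$ and every $\pi$,

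$$\mathbb E\sup_t\|X^\pi(t)-X^\pi_\delta(t)\|^2\le C\varepsilon_\delta(1+\operatorname{tr}\Sigma). \tag{3.4}$$

For fixed $\delta$, we have $X^\pi_\delta\to X_\delta$ uniformly, almost surely. Hence $X^\pi$ is Cauchy in probability in $C([0,1];H)$. By (3.4), its limit $X$ is also the limit of $X_\delta$.

(ii) Group an orthonormal eigenbasis of $\Sigma$ into pairs, and identify each resulting plane with $\mathbb C$. Let $\mu_j$ be the trace of $\Sigma$ on the $j$th plane. Choose $\omega_j\ge2$ with $\sum\mu_j\omega_j^{1-2h}=\infty$. Let $T$ act on the $j$th plane as multiplication by $i\omega_j$. On its natural domain, $T$ is skew-adjoint and hence maximal monotone.

For the uniform partition with $N$ steps, the $j$th component of $X^\pi(1)$ is the integral of a step function $f_{N,j}$ against the $j$th component of $B$. As $N\to\infty$, $f_{N,j}(s)\to e^{-i\omega_j(1-s)}$ uniformly on $[0,1]$. By the spectral representation of fractional Brownian motion, the second moment of this component is

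$$c_h\,\mu_j\int_{\mathbb R}|\widehat{f_{N,j}}(\tau)|^2|\tau|^{1-2h}\,d\tau,\qquad c_h>0.$$

Fatou's lemma on $|\tau-\omega_j|\le1$ bounds its lower limit from below by $c'_h\mu_j\omega_j^{1-2h}$, with $c_h'>0$. Summing over $j$ gives $\|X^\pi(1)\|_2\to\infty$. These vectors are Gaussian, so they are unbounded in probability. $\square$
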